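# Spurious Limits of Minimax Optimization in Optimal Transport Learning Are Covering Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) maps are often learned by minimax optimization over a stochastic map and an unconstrained potential. Recent work shows that the stationary global solutions of this problem give OT maps, and recommends optimizers that converge to stationary points, such as two-timescale extragradient (TTS-EG). However, a stationary point need not be a global solution. We study the stationary points at which training in function space can end. For the quadratic cost and densities bounded above and below, we show that if TTS-EG starts from noise with full support and its potentials converge, then the limit is a finite covering of the source support by the target support. The limit is the OT map exactly when this covering has one sheet. In particular, for Lipschitz supports and a connected source with nonzero Euler characteristic, a convergent run is optimal if and only if the two supports have the same Euler characteristic. No convexity is needed, and the step-size ratio plays no role. In the plane, connected supports always yield the OT map. In every dimension $d\ge3$ this fails: we construct a Möbius-type pair of connected supports for which an open set of initializations converges to a stationary, two-valued, non-optimal map.

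## 1 Introduction

Optimal transport seeks the cheapest way to move a source distribution $\mu$ onto a target distribution $\nu$. Many neural solvers [Rout et al., 2022, Korotin et al., 2023] train a stochastic map $T(x,z)$, with latent noise $z\sim\xi$, against a potential $V$ on the loss

$$\mathcal L(T,V)=\int\Big\{\tfrac12|x-T(x,z)|^2-V(T(x,z))\Big\}\,d\mu(x)\,d\xi(z)+\int V\,d\nu. \tag{1}$$

The Semi-Dual problem $\max_V\min_T\mathcal L$ can have global solutions that are not OT maps [Choi et al., 2025, Chu et al., 2026]. Kim et al. [2026] proved that these solutions are not stationary, and that the Lagrangian-based problem $\min_T\max_V\mathcal L$ has no such solutions. They proposed to leave $V$ unconstrained and to solve either problem by TTS-EG, which is designed to avoid stationary points that violate second-order conditions [Chae et al., 2024].

However, their characterization applies to points that are already global solutions. The loss also has non-global stationary points, and some of them pass the second-order test. The convergence criterion of Selitskiy and Millard [2026] does not say whether training avoids these points, because it requires the loss to approach the optimal value. This leads to our question:

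*When minimax training converges, what decides whether its limit is the OT map?*

We show that **the limit is a covering map between the supports, and for bounded, positive densities it is optimal if and only if it has one sheet**. The mechanism is the latent noise. If the noise has full support, every nondegenerate local minimum of the inner problem captures some mass, so the target must contain all of these minima.

Our contributions are the following:

- In Section 3, we prove the covering theorem, both for full-dimensional data and for data on closed manifolds. We compute the number of sheets from Euler characteristics, and show that in the plane it equals the number of components of the target.
- In Section 4, we show that two-sheeted limits occur for connected supports in every dimension $d\ge3$. They attract open sets of initializations under both orderings of the step sizes.

**Notations** The measures $\mu,\nu$ have compact supports $X,Y\subset\mathbb R^d$. The noise $\xi$ is atomless, $P=\mu\times\xi$, and $\mathbb E$ is expectation under $P$. We write $T_\sharp P$ for a pushforward and $\chi$ for the Euler characteristic. A closed manifold is compact and has no boundary.

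## 2 Background

**Stationary Points.** For a potential $V$, put

$$S_V=\mathrm{Id}-\nabla V,\qquad f_x(y)=\tfrac12|x-y|^2-V(y),$$

so that $\nabla f_x=S_V-x$. We call $f_x$ the inner objective. A pair $(T,V)$ is stationary if $S_V(T(x,z))=x$ almost surely and $T_\sharp P=\nu$. If $\mu$ has a Lebesgue density, the optimal plan is unique and is induced by a deterministic monotone map $T^\star$ [Brenier, 1991].

**TTS-EG in Function Space.** We take $T\in L^2(P;\mathbb R^d)$. Gradient steps on $V$ require an inner product, and we use the Sobolev space $H=H^s(\mathbb R^d)$ with an integer $s\ge2d+2$. For a finite signed measure $\sigma$, define $\mathsf K\sigma\in H$ by $\langle\mathsf K\sigma,W\rangle_H=\int W\,d\sigma$. The updates are

$$\begin{aligned}\bar T_k&=T_k-\gamma_T\,(S_{V_k}(T_k)-x),&\bar V_k&=V_k+\gamma_V\,\mathsf K(\nu-T_{k\sharp}P),\\ T_{k+1}&=T_k-\gamma_T\,(S_{\bar V_k}(\bar T_k)-x),&V_{k+1}&=V_k+\gamma_V\,\mathsf K(\nu-\bar T_{k\sharp}P).\end{aligned}\tag{2}$$

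The Semi-Dual method uses $\gamma_T>\gamma_V$, and the Lagrangian-based method uses $\gamma_T<\gamma_V$.

**Definition 2.1.** A run of (2) is *diffuse* if, for $\mu$-a.e. $x$, the law of $T_0(x,\cdot)$ has an almost everywhere positive Lebesgue density. It is *convergent* if $V_k$ and $\bar V_k$ tend weakly in $H$ to a common limit $V$, and $\gamma_T\|DS_W\|_\infty\le\frac12$ for every potential $W$ of the run.

For example, $T_0(x,z)=x+\sigma z$ with Gaussian $z$ is diffuse for every $\sigma>0$. We do not assume that the maps $T_k$ converge.

**Covering Maps.** A continuous map $S:Y\to X$ is an *$n$-sheeted covering* if each point of $X$ has a neighborhood whose preimage consists of $n$ disjoint open sets, each mapped homeomorphically onto it. A local homeomorphism from a compact metric space onto a connected one is a finite covering.

## 3 Limits of Minimax Training Are Covering Maps

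### 3.1 Motivating Example: A Spiral Target

**Example 3.1.** Let $\epsilon=1/100$, and let $\nu$ be uniform on a thin closed neighborhood $Y$ of the planar spiral $r=1+\epsilon\theta$, $0\le\theta\le2\pi$. Let $V=2\epsilon r\theta$ near $Y$, and set $\mu=(S_V)_\sharp\nu$. Then $S_V$ is injective on $Y$ and $DS_V\succ0$ there. With $T=(S_V|_Y)^{-1}$, the pair $(T,V)$ is stationary, and every output $T(x)$ is a nondegenerate local minimizer of $f_x$. Yet $T$ is not monotone, so it is not the OT map. See Appendix A for details.

The second variation of $\mathcal L$ in $T$ is positive here, and $\mathcal L$ is affine in $V$. Second-order conditions therefore cannot discard this point. The results below show that no convergent diffuse run ends at it.

### 3.2 The Target Covers the Source

We begin with a statement that holds for all compactly supported data.

**Proposition 3.2.** *Consider a convergent diffuse run with limit $V$, and put $S=S_V$.*

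1. *The plans $(x,T_k)_\sharp P$ converge weakly to $\pi=(S,\mathrm{Id})_\sharp\nu$, which couples $\mu$ and $\nu$.*
2. *For every $x\in X$, the set $Y$ contains a global minimizer of $f_x$ and every nondegenerate local minimizer of $f_x$.*
3. *If $\mu$ has a Lebesgue density, then $DS\succeq0$ on $Y$.*
4. *If $S$ is injective on $Y$, then $T_k$ converges in $L^2$ to $(S|_Y)^{-1}$, which is an OT map.*

It remains to decide when $S$ is injective. We impose conditions on the data only.

**Assumption 3.3.** The set $X$ is connected, and one of the following holds.

- **(S)** $X$ and $Y$ are closures of open sets, and the Lebesgue densities of $\mu,\nu$ on them lie between two positive constants.
- **(M)** $X$ and $Y$ are closed $C^1$ submanifolds of the same positive dimension, and the densities of $\mu,\nu$ with respect to volume lie between two positive constants.

**Theorem 3.4.** *Suppose Assumption 3.3 holds, and consider a convergent diffuse run. Then $S:Y\to X$ is a covering with a finite number $n$ of sheets, and $\pi(\cdot\,|x)$ consists of exactly $n$ atoms for $\mu$-a.e. $x$. If $n=1$, then $T_k$ converges in $L^2$ to an OT map. In case (S), if $n\ge2$, then $\pi$ is not optimal.*

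*Sketch of proof.* In case (S), the density bounds keep $|\det DS|$ away from zero on $Y$. Proposition 3.2 then gives

$$Y=\{y\in\mathbb R^d:\ DS(y)\succ0,\ S(y)\in X\}.\tag{3}$$

Hence $S$ is a local homeomorphism from $Y$ to $X$, even at boundary points, and compactness makes it a covering. The full proof is in Appendix B. □

### 3.3 Topology Determines the Number of Sheets

**Corollary 3.5.** *In the setting of Theorem 3.4, the following hold.*

1. *If $X$ is a topological manifold, possibly with boundary, then $\chi(Y)=n\,\chi(X)$.*
2. *If $X$ is a simply connected manifold, or if (S) holds with $d\le2$, then $n$ is the number of connected components of $Y$.*

Thus, for Lipschitz domains in case (S) with $\chi(X)\ne0$,

$$\text{a convergent diffuse run finds the OT map}\iff\chi(Y)=\chi(X).$$

The right-hand side involves neither the initialization nor the step sizes. A target homeomorphic to a ball always gives the OT map, however non-convex it is, because $1=n\chi(X)$ forces $n=1$. In case (M), where the source is singular, the OT map is found whenever $\chi(Y)=\chi(X)\ne0$.

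The theorem also limits what training can reach. In case (S), if $X$ and $Y$ are not homeomorphic, no convergent diffuse run finds the OT map. This holds even when the OT map belongs to a stationary global solution with a smooth potential (Appendix A).

## 4 Spurious Coverings Can Attract Training in Dimension Three and Higher

We now show that the planar conclusion of Corollary 3.5 fails in all higher dimensions, and that the failure persists under perturbation of the initialization.

Let $M\subset\mathbb R^d$ be a closed connected smooth submanifold. Let $L$ be a smooth non-orientable line subbundle of its normal bundle. The unit vectors of $L$ form a connected double cover $\tilde M$ of $M$. The basic example is a circle in $\mathbb R^3$ whose normal line makes a half turn, so that $\tilde M$ is the boundary of a Möbius band.

We describe $T_0$ by the density $p_0(x,\cdot)$ of $T_0(x,\cdot)$, and use the norm

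$$\|p\|_*=\max_{|\alpha|\le s}\ \sup_{x\in X,\,y\in\mathbb R^d}e^{|y|^2/4}\,|\partial^\alpha p(x,y)|.$$

**Theorem 4.1.** *There are smooth densities $\mu,\nu$ satisfying (S), on connected smooth domains $X,Y$ homotopy equivalent to $M,\tilde M$, together with $V^\circ\in C_c^\infty$ and $\gamma_0>0$, with the following property. For all $\gamma_T,\gamma_V\in(0,\gamma_0]$, there are $\varepsilon>0$ and a smooth conditional density $p^\circ$ such that every run with*

$$\|p_0-p^\circ\|_*+\|V_0-V^\circ\|_H+\|V_0-V^\circ\|_{C^{s+2}}<\varepsilon\tag{4}$$

*is convergent. Moreover, $T_k\to T$ in $L^2$, the limit $(T,V)$ is stationary, $T(x,\cdot)$ takes two values, and $\|T-T^\star\|_{L^2}^2\ge\frac12$. Diffuse initializations are dense in the open set (4).*

*Sketch of proof.* We choose $V^\circ$ so that $f_x$ is a double well along $L$. The two wells exchange places around a loop in $M$, so they sweep out a connected target. The mass captured by each well depends on the entire run. We prove that this mass is a $C^s$ function of $x$, and solve a Monge–Ampère equation to find a nearby stationary point with the same masses. The squared distance to that point decreases up to summable errors. The full proof is in Appendix C. □

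For the Möbius example, $X$ and $Y$ are solid tori. Every connected double cover of a closed smooth manifold also arises in high enough dimension, by embedding the associated interval bundle. The cover $S^2\to\mathbb{RP}^2$ gives $\chi(Y)=2$ and $\chi(X)=1$. For this pair, convergent diffuse runs exist by Theorem 4.1, and *all* of them are non-optimal by Corollary 3.5.

## 5 Conclusion

We showed that convergent minimax training from diffuse noise ends at a covering of the source by the target. For full-dimensional data, the limit is optimal exactly when the covering has one sheet. Topology often forces this, but from dimension three onward a connected target can wind twice around the source and attract training.

**Limitations and Future Work** Theorem 3.4 assumes that the potentials converge, and we do not prove global convergence. Indeed, if $Y$ cannot cover $X$, the theorem shows that no diffuse run is convergent. The results concern exact limits in function space, so they do not address finite training times or neural parameterizations of $T$. We construct attractors with two sheets, and leave open whether every finite covering occurs.

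## A Details for the Examples in Section 3

**The spiral.** The angle $\theta$ has a smooth branch near the spiral, and we extend $V$ by a cutoff. In the polar frame,

$$S_V=(r-2\epsilon\theta)\,e_r-2\epsilon\,e_\theta,\qquad DS_V=\mathrm{diag}(1,\ 1-2\epsilon\theta/r)\succ0.$$

Along the spiral, $|S_V|^2=(1-\epsilon\theta)^2+4\epsilon^2$ is strictly decreasing. So the local diffeomorphism $S_V$ is injective on the spiral, and hence on a thin neighborhood. The two endpoints differ by $2\pi\epsilon e_1$, while their images differ by $-2\pi\epsilon e_1$. This violates monotonicity.

**An unreachable global solution.** Following Caffarelli [1992], let $\mu$ be uniform on the unit ball, and let $\nu$ be its image under $T^\star(x)=x+\mathrm{sign}(x^1)e_1$. Write $y=(y^1,y')$. Set $V=\zeta\cdot(|y^1|-\frac12)$, where $\zeta\in C_c^\infty(\{y^1\ne0\};[0,1])$ equals one near $Y$. Then

$$\tfrac12|y|^2-V(y)\ \ge\ u_0(y):=\tfrac12(|y^1|-1)_+^2+\tfrac12|y'|^2,$$

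with equality on $Y$. Since $u_0$ is convex and $\nabla u_0(T^\star(x))=x$, the point $T^\star(x)$ minimizes $f_x$. Thus $(T^\star,V)$ is a stationary global solution. But $Y$ has two components, so a convergent diffuse run would have $n=2$.

## B Proofs in Section 3

### B.1 Dynamics of a Single Particle

Write $\gamma=\gamma_T$. Since $D^2V$ vanishes at infinity for $V\in H$, Definition 2.1 gives $\gamma\le\frac12$. We have $T_{k+1}(x,z)=F_{k,x}(T_k(x,z))$, where

$$F_{k,x}(y)=y-\gamma\,(S_{\bar V_k}(\bar y)-x),\qquad\bar y=y-\gamma\,(S_{V_k}(y)-x).$$

An *orbit* is a sequence $y_{k+1}=F_{k,x}(y_k)$. Since $\|DF_{k,x}-I\|\le\frac34$, each $F_{k,x}$ is a diffeomorphism of $\mathbb R^d$.

A weakly convergent sequence is bounded in $H$, so the gradients of all potentials are bounded by some $B$. The identity

$$F_{k,x}(y)-x=(1-\gamma+\gamma^2)(y-x)-\gamma^2\nabla V_k(y)+\gamma\nabla\bar V_k(\bar y)$$

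then gives

$$|y_{k+1}-x|\le(1-\gamma/2)\,|y_k-x|+\tfrac32\gamma B.\tag{5}$$

In particular, $|y_k-x|\le\max(|y_0-x|,3B)$.

By compact Sobolev embedding, $F_{k,x}\to F$ in $C^1_{\rm loc}$, where $F(y)=y-\gamma\nabla f_x(y-\gamma\nabla f_x(y))$. The function $f_x$ is coercive and of class $C^{\max(d,2)}$.

**Lemma B.1.** *Fix $x$, and write $f=f_x$ and $F_k=F_{k,x}$.*

- *(a) Every orbit satisfies $\nabla f(y_k)\to0$ and $y_{k+1}-y_k\to0$.*
- *(b) For each $\ell>\min f$, we have $\limsup f(y_k)\le\ell$ on a nonempty open set of $y_0$.*
- *(c) Each nondegenerate local minimizer of $f$ attracts a nonempty open set of $y_0$.*
- *(d) Each other nondegenerate critical point attracts a Lebesgue null set of $y_0$.*

*Proof.* Put $g=\nabla f(y)$ and $\bar g=\nabla f(y-\gamma g)$, so that $|g-\bar g|\le|g|/2$. Then $g\cdot\bar g\ge\frac38|g|^2+\frac12|\bar g|^2$, and

$$f(F(y))\le f(y)-\gamma\,g\cdot\bar g+\tfrac\gamma4|\bar g|^2\le f(y)-\tfrac38\gamma|g|^2.\tag{6}$$

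If $\ell$ is a regular value of $f$, then $F$ maps the compact set $\{f\le\ell\}$ into $\{f<\ell\}$. The same holds for $F_k$ when $k$ is large. Regular values are dense by Sard's theorem, so $f(y_k)$ converges along every orbit. Inequality (6) holds along the orbit up to an error $o(1)$, which gives (a).

For (b), choose a regular value $\ell'\in(\min f,\ell)$. Pull $\{f<\ell'\}$ back from a large time to time zero.

At a nondegenerate critical point $y^*$, the matrix $DF(y^*)$ is symmetric. Its eigenvalues are $1-a+a^2$, where $a\in[-\frac12,\frac12]\setminus\{0\}$ ranges over the eigenvalues of $\gamma D^2f(y^*)$. They lie in $(0,1)$ for $a>0$ and exceed one for $a<0$.

In case (c), the maps $F_k$ with $k$ large are uniform contractions on a small ball around $y^*$, and $F_k(y^*)\to y^*$. From some time on, this ball is invariant and all orbits in it converge to $y^*$. Pulling it back proves (c).

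In case (d), let $\Pi_u\ne0$ and $\Pi_s$ be the expanding and contracting spectral projections. Let $\lambda>1$ be the least expanding eigenvalue, and put $\beta=(\lambda-1)/8$. On a small ball around $y^*$, we have $\|DF_k-DF(y^*)\|\le\beta$ for large $k$. If the difference $e$ of two orbits in this ball satisfies $|\Pi_ue|\ge|\Pi_se|$, then the next difference $e^+$ satisfies

$$|\Pi_ue^+|\ge(\lambda-2\beta)|\Pi_ue|,\qquad|\Pi_se^+|\le(1+2\beta)|\Pi_ue|.$$

The inequality therefore persists, and a nonzero difference grows geometrically. So the positions at a large time $k$ whose orbits never leave the ball lie on a Lipschitz graph over the proper subspace $\mathrm{ran}\,\Pi_s$. They form a null set. Pulling back and taking the union over $k$ proves (d). □

### B.2 Proof of Proposition 3.2

**Step 1. Convergence of the plans.** Since $\bar V_k-V_k\rightharpoonup0$, testing against $C_c^\infty$ shows that $T_{k\sharp}P\to\nu$ weakly. By Lemma B.1(a), $S(T_k)\to x$ pointwise. Hence $(x,T_k)_\sharp P\to(S,\mathrm{Id})_\sharp\nu$. In particular, $S_\sharp\nu=\mu$ and $S(Y)=X$.

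**Step 2. The target contains the minimizers.** We have $\mathrm{dist}(T_k,Y)\to0$ in probability, hence almost surely along a subsequence. The run is diffuse. So for $\mu$-a.e. $x$, the orbit of Lebesgue-a.e. $y_0$ has a cluster point in $Y$.

For such $x$, Lemma B.1(b) gives $\min_Yf_x=\min_{\mathbb R^d}f_x$. Lemma B.1(c) places every nondegenerate local minimizer in $Y$.

These $x$ are dense in $X$, and both conclusions extend to all of $X$. For the first, both minima are continuous in $x$. For the second, a nondegenerate local minimizer persists continuously as $x$ varies, and $Y$ is closed.

**Step 3. The sign of the Hessian.** If $\mu$ has a density, then $\mu$-a.e. $x$ is a regular value of $S$ by Sard's theorem. For such $x$, the function $f_x$ has finitely many critical points, all nondegenerate. By Lemma B.1(a) and (d), $T_k$ converges almost surely to a point where $DS\succ0$. This limit has law $\nu$, so $DS\succeq0$ on $Y$.

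**Step 4. Optimality.** Suppose $S|_Y$ is injective, with continuous inverse $T:X\to Y$. Since $S(T_k)\to x$ and $\mathrm{dist}(T_k,Y)\to0$ in probability, $T_k\to T$ in probability. By (5), the convergence also holds in $L^2$.

The global minimizer from Step 2 lies in $Y\cap S^{-1}(x)$, so it equals $T(x)$. For any coupling $\pi'$ of $\mu$ and $\nu$,

$$\int\tfrac12|x-y|^2d\pi'=\int f_x(y)\,d\pi'+\int V d\nu\ \ge\ \int f_x(T(x))\,d\mu+\int Vd\nu=\int\tfrac12|x-T(x)|^2d\mu.\qquad\square$$

### B.3 Proof of Theorem 3.4

In case (S), let $Q\subset Y$ be a closed ball. The density bounds and the area formula give

$$c|Q|\le\nu(Q)\le\mu(S(Q))\le C\int_Q|\det DS|.$$

Shrinking $Q$ and using continuity, we obtain $|\det DS|\ge c/C$ on $Y$. Parts 2 and 3 of Proposition 3.2 now give (3).

Each $y\in Y$ has an open neighborhood $U\subset\mathbb R^d$ on which $S$ is a diffeomorphism and $DS\succ0$. By (3), $S(U\cap Y)=S(U)\cap X$. Hence $S:Y\to X$ is a local homeomorphism.

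In case (M), the same area argument bounds the intrinsic Jacobian of $S:Y\to X$ from below. Since there is no boundary, this map is a local diffeomorphism.

In both cases, $S$ is a finite covering. Over a small open set of $X$, each sheet is mapped bi-Lipschitzly, so its share of $\nu$ pushes forward to a measure equivalent to $\mu$ on that set. Hence $\pi(\cdot\,|x)$ charges each of the $n$ preimages for $\mu$-a.e. $x$. The remaining claims follow from Proposition 3.2(4) and Brenier's theorem. □

### B.4 Proof of Corollary 3.5

Part 1 is the multiplicativity of $\chi$ under finite coverings of compact manifolds.

For part 2, every nonempty open and closed subset of $Y$ maps onto $X$. So $Y$ has at most $n$ components, and each of them covers $X$. It suffices to show that $S$ is injective on each component $Y'$. This is standard when $X$ is a simply connected manifold. For $d=1$, it follows from $S'>0$.

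Let $d=2$. Choose a bounded open set $W\supset Y$ with $DS\succ0$ on $\overline W$. By (3), $S(\partial W)$ is disjoint from $X$. Choose a compact connected smooth domain $D\supset X$ that is disjoint from $S(\partial W)$. Then $W\cap S^{-1}(D)$ is compact and covers $D$. Its component $U$ containing $Y'$ is a compact connected $C^1$ planar domain.

Orient boundaries with the domain on the left. By the theorem of turning tangents, the outer boundary circle has turning number $+1$, and every inner circle has turning number $-1$.

Let $\Gamma$ be a boundary circle of $U$ that covers the outer circle of $D$ with $j\ge1$ sheets. Since $S$ preserves orientation, $S\circ\Gamma$ has turning number $j$. Also,

$$(S\circ\Gamma)'\cdot\Gamma'=\Gamma'\cdot DS\,\Gamma'>0,$$

so the two tangent fields are homotopic through nonzero fields. Hence $\Gamma$ has turning number $j$. It follows that $j=1$ and that $\Gamma$ is the unique outer circle of $U$. Thus $U\to D$ has one sheet. □

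## C Proofs in Section 4

### C.1 Construction of the Data

Fix an odd function $b\in C_c^\infty(\mathbb R)$ with $|b|\le1$ and

$$b(t)=2t\ \text{ on }[0,\tfrac14],\qquad b(t)\ge t+\tfrac14\ \text{ on }[\tfrac14,\tfrac12],\qquad b=1\ \text{ on }[\tfrac12,10].$$

Its primitive $g(t)=\int_{-\infty}^tb$ is even and compactly supported. Choose $\zeta\in C_c^\infty(\mathbb R;[0,1])$ equal to one on $[-10,10]$, with $\|g\|_\infty\|\zeta'\|_\infty\le\frac18$.

Dilate $M$ by a large factor $R$. For $y$ in a tubular neighborhood of $M$, let $m(y)$ be the nearest point of $M$, and let $e(y)$ be a unit vector of $L$ at $m(y)$. Define

$$V^\circ(y)=g\big(\langle y-m(y),e(y)\rangle\big)\,\zeta\big(|y-m(y)|\big),\qquad S^\circ=S_{V^\circ}.$$

The sign of $e(y)$ is immaterial because $g$ is even. For large $R$, extension by zero gives $V^\circ\in C_c^\infty(\mathbb R^d)$ with $|\nabla V^\circ|\le\frac54$, and its Hessian is bounded independently of $R$.

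A *chart* is an orthonormal coordinate system $y=(y^1,y')$ with origin $m\in M$ and $e_1\in L_m$. As $R\to\infty$, we have $\nabla V^\circ\to b(y^1)e_1$ in $C^1(\bar B(0,10))$, uniformly over charts.

Fix a small $\kappa\le1/100$, depending only on $d$ and $s$ as required in Lemma C.1. Call $V$ *tame* if $\|V-V^\circ\|_H\le\delta$. Choosing $R$ large, and then $\delta$ and $\gamma_0$ small, we obtain a constant $\Lambda$ and the following properties.

- **(P1)** Every tame $V$ satisfies $|\nabla V|\le\frac43$ and $\|DS_V\|\le\Lambda$ on $\mathbb R^d$. In each chart, $\|\nabla V-b(y^1)e_1\|_{C^1(\bar B(0,10))}\le\kappa$.
- **(P2)** If $V_k,\bar V_k$ are tame and $\gamma=\gamma_T\le\gamma_0$, then in each chart
$$F_{k,x}(y)=y-\gamma\,(y-x-b(y^1)e_1)+\gamma E_k(x,y),$$
where $\|E_k\|_{C^1}\le\kappa$ on $\{|x|\le1,\ |y|\le8\}$.
- **(P3)** $\gamma_0(\Lambda+C_H)\le\frac12$, where $C_H$ satisfies $\|\nabla W\|_\infty\le C_H\|W\|_H$ for all $W\in H$.

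For (P2), note that $\bar y-y=O(\gamma)$ in $C^1$ on the stated set.

Let $X=\{x:\mathrm{dist}(x,M)\le1/100\}$, and let $\mu$ be uniform on $X$. For $x\in X$, we always use charts in which $|x|<1/50$.

A solution of $S^\circ(y)=x$ satisfies $|y-x|\le\frac43$ and $|y^1-b(y^1)|\le1/50+\kappa$. So $y^1$ is within $1/50+\kappa$ of $0$ or $\pm1$. In the first case, $|y-x|<\frac12$. On each half-ball $\{\pm y^1\ge\frac12\}\cap\bar B(0,10)$, the map $y\mapsto x+\nabla V^\circ(y)$ is a contraction. It has one fixed point $y_\pm(x)$, which is smooth in $x$ and within $\kappa$ of $x\pm e_1$.

Therefore

$$Y=\{y:\ S^\circ(y)\in X,\ |y-S^\circ(y)|\ge\tfrac12\}$$

is a smooth compact domain that doubly covers $X$. Its two sheets correspond to the two unit vectors of $L$. So $Y$ is connected and homotopy equivalent to $\tilde M$. Set

$$\nu=\tfrac12\int(\delta_{y_+(x)}+\delta_{y_-(x)})\,d\mu(x).$$

This measure has the smooth positive density $\rho=\det DS^\circ/(2|X|)$ on $Y$.

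The *wells* of $x$ are the balls $\bar B(y_\pm(x),\frac18)$. By (P1), $DS_V\succeq\frac12I$ on them for every tame $V$.

### C.2 The Captured Mass Depends Smoothly on the Input

Fix the step sizes. The operator $\mathsf K$ is convolution with a kernel whose Fourier transform is proportional to $(1+|\omega|^2)^{-s}$. This kernel has bounded continuous derivatives up to order $s+2$, because $s+2<2s-d$. Hence there is $C_1$ such that every run with $\|V_0-V^\circ\|_{C^{s+2}}\le1$ obeys

$$\|V_k\|_{C^{s+2}},\ \|\bar V_k\|_{C^{s+2}}\le C_1(1+k).\tag{7}$$

Call any sequence $(V_k,\bar V_k)$ of tame potentials satisfying (7) *admissible*. From now on, constants $C$ may depend on the data and the step sizes. They do not depend on the admissible sequence or on $\varepsilon$.

**Lemma C.1.** *Fix an admissible sequence. For each $x\in X$ and a.e. $y$, the orbit of $y$ enters a well at a finite time $\tau(x,y)$ and stays there. Let $B_\pm(x)$ be the sets of initial points captured by the two wells, and define $Jp:Y\to\mathbb R$ by $Jp(y_\pm(x))=\int_{B_\pm(x)}p(x,y)\,dy$. Then*

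$$\|Jp\|_{C^s(Y)}\le C\|p\|_*,\qquad\sup_{x\in X}\int\tau(x,y)\,(1+|y|^2)\,|p(x,y)|\,dy\le C\|p\|_*.$$

*Proof.* **Step 1. Away from the saddle.** By (5) with $B=\frac43$, the ball $\bar B(x,5)$ is invariant. An orbit with $|y_0|\le j$ lies in it from time $N_j=\lceil Cj\rceil$ onward, for each $j\ge1$.

Work inside this ball, in a chart, and put $t=y^1+x^1$. Suppose $t>\frac18$. By (P2), $y^1$ increases by at least $\gamma/20$ per step until it reaches $\frac12$. After that it stays at least $\frac12$, and

$$|y_{k+1}-y_+(x)|\le(1-\gamma)\,|y_k-y_+(x)|+2\gamma\kappa.$$

Thus the orbit enters the positive well within $C$ steps and never leaves. By (P1), the same bound holds with the extrapolated point $\bar y_k$ in place of $y_{k+1}$, so that point also stays in the well. The case $t<-\frac18$ is symmetric.

**Step 2. The boundary between the basins.** In the strip $|t|\le\frac18$, we have $b(y^1)=2y^1$. Put $\eta=y'-x'$ and $v=(x,\eta)$. One step then takes the form

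$$(v,t)\mapsto\big(Av+\gamma E_k^v(v,t),\ (1+\gamma)t+\gamma E_k^t(v,t)\big),\qquad A=\mathrm{diag}(I,(1-\gamma)I).$$

Multiply $E_k$ by a fixed cutoff that equals one on $\{|x|\le\frac12,|y|\le6\}$ and is supported in the set of (P2). This defines the maps globally without changing the steps under consideration. We now have $\|E_k\|_{C^1}\le\kappa':=C(d)\kappa$, and (7) gives $\|E_k\|_{C^{s+1}}\le C(1+k)^C$.

Given $\phi\in C^{s+1}$ with $|\phi|\le\kappa'$ and $\|D\phi\|\le1$, define $\psi=\Gamma_k\phi$ by

$$(1+\gamma)\psi(v)+\gamma E_k^t(v,\psi(v))-\phi\big(Av+\gamma E_k^v(v,\psi(v))\big)=0.\tag{8}$$

The left side increases in $\psi(v)$ with slope at least $1+\gamma-2\gamma\kappa'$. So $\psi$ is well defined and $C^{s+1}$. For $\kappa'\le\frac14$, it satisfies $|\psi|\le\kappa'$ and $\|D\psi\|\le(1+2\gamma\kappa')/(1+\gamma-2\gamma\kappa')\le1$.

Differentiating (8) $i$ times, for $2\le i\le s+1$, gives

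$$\|D^i\psi\|_\infty\le\frac{(1+2\gamma\kappa')^i}{1+\gamma-2\gamma\kappa'}\,\|D^i\phi\|_\infty+Q_i.$$

Here $Q_i$ is a polynomial in $\|E_k\|_{C^{s+1}}$ and in the lower-order norms of $\phi$ and $\psi$. We fix $\kappa$ so that $\kappa'<\frac18$ and the displayed ratio is at most $1-\gamma/4$ for all $\gamma\le\frac12$ and $i\le s+1$.

Start from $\phi_N^N=0$, and set $\phi_k^N=\Gamma_k\phi_{k+1}^N$ for $k<N$. Induction on $i$ gives

$$\|D^i\phi_k^N\|_\infty\le\sum_{l\ge k}(1-\gamma/4)^{l-k}\,C(1+l)^C\le C(1+k)^C,$$

uniformly in $N$. By Arzelà–Ascoli and a diagonal argument, there are functions $\phi_k=\Gamma_k\phi_{k+1}$ with $\|\phi_k\|_{C^s}\le C(1+k)^C$.

**Step 3. Escape time.** Along an orbit in $\bar B(x,5)$, put $\Delta_k=t_k-\phi_k(v_k)$. While the orbit is in the strip, the slope bound for (8) shows that $\Delta_{k+1}$ has the sign of $\Delta_k$, and that $|\Delta_{k+1}|\ge(1+\gamma/2)|\Delta_k|$. Outside the strip, $\Delta_k$ has the sign of $t_k$. By Step 1, if $\Delta_k\ne0$, its sign determines the well, and

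$$\tau\le k+C\big(1+\log_+(1/|\Delta_k|)\big).\tag{9}$$

The initial points with $\Delta_k=0$ form a null set.

**Step 4. Integration.** Using a partition of unity with uniformly bounded derivatives, write $p=\sum_{j\ge1}p_j$, where $p_j$ is supported in $j-2\le|y|\le j$. Let $\hat p_j$ be the pushforward of $p_j$ under the first $N_j$ steps. It is supported in $|y-x|\le5$.

The inverse of each map $(x,y)\mapsto(x,F_{k,x}(y))$ has first derivative bounded by $C$. Its derivatives of orders $2,\dots,s+1$ are bounded by $C(1+k)^C$. By the chain rule, the inverse of the composition has derivatives of orders $1,\dots,s+1$ bounded by $C^j$. Therefore

$$\|\hat p_j\|_{C^s}\le C^je^{-j^2/4}\|p\|_*.$$

In the coordinates $(x,\eta,t)$, Step 3 gives

$$Jp_j(y_\pm(x))=\int_{\mathbb R^{d-1}}\int_0^\infty\hat p_j\big(x,\eta,\phi_{N_j}(x,\eta)\pm r\big)\,dr\,d\eta.$$

Differentiating under the integral and summing over $j$ proves the first bound. The second follows from (9) at $k=N_j$, because the logarithm is locally integrable. □

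### C.3 Every Nearby Split of the Mass Is Stationary

**Lemma C.2.** *Let $\int q\,d\nu=1$, with $\|q-1\|_{C^s(Y)}$ sufficiently small. There are a diffeomorphism $\Psi$ of $Y$ and a potential $\tilde V\in H$ such that $\Psi_\sharp\nu=q\nu$, $S_{\tilde V}=S^\circ\circ\Psi$ on $Y$, and*

$$\|\Psi-\mathrm{Id}\|_\infty+\|\tilde V-V^\circ\|_H\le C\|q-1\|_{C^s}.$$

*Proof.* Extend $q$ to a neighborhood of $Y$ by a bounded linear extension operator. Put $h(x)=\mathrm{dist}(x,M)^2-10^{-4}$, so that $X=\{h\le0\}$. For small mean-zero $\varphi\in C^{s,1/2}(Y)$, let $\Psi_\varphi(y)$ be the solution near $y$ of $S^\circ(\Psi_\varphi)=S^\circ(y)+\nabla\varphi(y)$. Consider the map

$$(q,\varphi,a)\mapsto\Big((q\rho)(\Psi_\varphi)\det D\Psi_\varphi-e^a\rho,\ \ h(S^\circ+\nabla\varphi)\big|_{\partial Y}\Big),$$

where $a\in\mathbb R$, with values in $C^{s-2,1/2}(Y)\times C^{s-1,1/2}(\partial Y)$. It vanishes at $(1,0,0)$. It is $C^1$, because composition is $C^1$ from $C^s\times C^{s-1}$ to $C^{s-1}$.

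Put $G=(DS^\circ)^{-1}$. On $\partial Y$, we have $\nabla(h\circ S^\circ)=\beta\mathbf n$, where $\beta>0$ and $\mathbf n$ is the outer normal. The derivative in $(\varphi,a)$ at $(1,0,0)$ is therefore

$$(\varphi,a)\mapsto\big(\mathrm{div}(\rho G\nabla\varphi)-a\rho,\ \ \beta\,\mathbf n\cdot G\nabla\varphi\big).$$

We use the Schauder theory of the conormal problem on a connected smooth compact domain [Gilbarg and Trudinger, 2001, Section 6.7]. For $g_1\in C^{s-2,1/2}$ and $g_2\in C^{s-1,1/2}$, the problem

$$\mathrm{div}(\rho G\nabla\varphi)=g_1\ \text{ in }Y,\qquad\mathbf n\cdot\rho G\nabla\varphi=g_2\ \text{ on }\partial Y$$

has a unique mean-zero solution in $C^{s,1/2}$ exactly when $\int_Yg_1=\int_{\partial Y}g_2$. This condition determines $a$, so the derivative is an isomorphism.

The implicit function theorem gives a zero with $\|\varphi\|_{C^{s,1/2}}\le C\|q-1\|_{C^s}$. The map $\Psi=\Psi_\varphi$ is $C^1$-close to the identity and preserves $\partial Y$, so it is a diffeomorphism of $Y$. Integrating the first equation gives $a=0$, and hence $\Psi_\sharp\nu=q\nu$. Finally, extend $\varphi$ boundedly to a $C^s$ function with fixed compact support, and set $\tilde V=V^\circ-\varphi$. □

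### C.4 Proof of Theorem 4.1

Take a smooth probability density supported in $B(0,\varepsilon)$. Let $p^\circ(x,\cdot)$ be the equal mixture of its translates to $y_+(x)$ and $y_-(x)$. Consider a run satisfying (4), with $\varepsilon$ small.

**Step 1. A stationary comparison point.** Given any admissible sequence, let $y_\infty(x,z)$ be the center of the well that captures $T_0(x,z)$. Its law is $q\nu$, where

$$q=2Jp_0=1+2J(p_0-p^\circ).$$

By Lemma C.1, $\|q-1\|_{C^s}\le C\varepsilon$. Take $\Psi$ and $\tilde V$ from Lemma C.2, and put $\tilde T=\Psi^{-1}(y_\infty)$. Then $\tilde T_\sharp P=\nu$ and $S_{\tilde V}(\tilde T)=S^\circ(y_\infty)=x$. So $(\tilde T,\tilde V)$ is stationary.

For small $\varepsilon$, the potential $\tilde V$ is tame and $\tilde T$ lies in the capturing well. Since $\tau=0$ on the support of $p^\circ$, Lemma C.1 also gives

$$\|\tilde V-V^\circ\|_H+\|T_0-\tilde T\|_{L^2}^2+\mathbb E\big[\tau(1+|T_0|^2)\big]\le C\varepsilon.\tag{10}$$

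**Step 2. A descent inequality.** Write $w=(T,V)$, and use the Hilbert norm $\|w\|^2=\|T\|_{L^2}^2/\gamma_T+\|V\|_H^2/\gamma_V$. With $\mathcal G=(\gamma_T\nabla_T\mathcal L,-\gamma_V\nabla_V\mathcal L)$, the updates read

$$\bar w_k=w_k-\mathcal G(w_k),\qquad w_{k+1}=w_k-\mathcal G(\bar w_k).$$

On pairs with tame potentials, $\mathcal G$ is Lipschitz with constant $\gamma_T\Lambda+C_H\sqrt{\gamma_T\gamma_V}\le\frac12$, by (P3).

Suppose the potentials of the run agree with the admissible sequence through index $k$. Then $\|w_{k+1}-\bar w_k\|\le\frac12\|w_k-\bar w_k\|$, and expanding squares gives

$$\|w_{k+1}-\tilde w\|^2\le\|w_k-\tilde w\|^2-\tfrac34\|w_k-\bar w_k\|^2-2\langle\mathcal G(\bar w_k),\bar w_k-\tilde w\rangle.$$

For $u=\frac12|\cdot|^2-V$, put $D_V(a,a')=u(a)-u(a')-\nabla u(a')\cdot(a-a')$. The two stationarity conditions for $\tilde w$ give the identity

$$\langle\mathcal G(\bar w_k),\bar w_k-\tilde w\rangle=\mathbb E\big[D_{\bar V_k}(\tilde T,\bar T_k)+D_{\tilde V}(\bar T_k,\tilde T)\big].$$

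On $\{k\ge\tau\}$, both points lie in the same well, so the integrand is at least $\frac12|\bar T_k-\tilde T|^2$. Elsewhere it is at least $-\Lambda|\bar T_k-\tilde T|^2$. By (5), $|\bar T_k-\tilde T|^2\le C(1+|T_0|^2)$. Therefore

$$\|w_{k+1}-\tilde w\|^2\le\|w_k-\tilde w\|^2-\tfrac34\|w_k-\bar w_k\|^2-\|\bar T_k-\tilde T\|_{L^2}^2+e_k,\tag{11}$$

where $e_k=C\,\mathbb E[\mathbf 1_{k<\tau}(1+|T_0|^2)]$. By (10), $\sum_ke_k\le C\varepsilon$.

**Step 3. The potentials stay tame.** Let $N\ge0$, and suppose $V_k,\bar V_k$ are tame for all $k<N$. Replace both potentials by $V^\circ$ at every index $k\ge N$. The resulting sequence is admissible.

Apply Steps 1 and 2 to this sequence, and sum (11) over $k<N$. This gives $\|w_N-\tilde w\|^2\le C\varepsilon$, with $C$ independent of $N$. Hence

$$\|V_N-V^\circ\|_H\le C\sqrt\varepsilon,\qquad\|\bar V_N-V_N\|_H\le\gamma_VC_H\|T_N-\tilde T\|_{L^2}\le C\sqrt\varepsilon.$$

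For small $\varepsilon$, both $V_N$ and $\bar V_N$ are tame. By induction, the potentials of the whole run form an admissible sequence.

**Step 4. Convergence.** Apply Steps 1 and 2 to the run's own sequence. Summing (11) shows that $w_k-\bar w_k\to0$ and $T_k\to\tilde T$ in $L^2$. In particular, $S_{V_k}(T_k)\to x$ in $L^2$.

Any weak cluster point $V'$ of $V_k$ is therefore tame and satisfies $S_{V'}(\tilde T)=x$. So (11) also holds with $(\tilde T,V')$ in place of $\tilde w$, and $\|V_k-V'\|_H$ converges. If $V''$ is another cluster point, then $\langle V_k,V'-V''\rangle_H$ converges, which forces $V'=V''$. Thus $V_k$ and $\bar V_k$ have a common weak limit. By (P3), the run is convergent.

**Step 5. The limit is spurious.** For each $x$, the map $\tilde T(x,\cdot)$ takes two values at distance at least $\frac32$, with probabilities in $[\frac13,\frac23]$. Its conditional variance is at least $\frac29\cdot\frac94=\frac12$. Since $T^\star$ is deterministic, $\|\tilde T-T^\star\|_{L^2}^2\ge\frac12$.

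Finally, mixing any $p_0$ in (4) with a small multiple of the standard Gaussian density gives a diffuse initialization that is arbitrarily close in $\|\cdot\|_*$. □

## D Related Work: Sources of the Techniques

The idea that a full-support initialization can turn convergence into global optimality is due to Chizat and Bach [2018], who used it for convex functionals of measures. Here it yields a covering, and optimality follows only when that covering has one sheet. Lemma B.1(d) is a time-dependent form of the saddle avoidance of Lee et al. [2016]. Equilibria that are gradients of possibly non-convex functions already appear in the rearrangement flow of Angenent et al. [2003].

Topological obstructions are known for normalizing flows, where they come from the invertibility of the architecture [Cornish et al., 2020]. Our maps range over all of $L^2$, and the obstruction comes from the training dynamics. Comparing boundary tangents through monotonicity, as in Appendix B.4, was used to prove irregularity of planar OT maps by Chodosh et al. [2015], following results of Wolfson and Urbas.

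Appendix C combines three classical tools: the graph transform [Hirsch et al., 1977], the linearized second boundary value problem for the Monge–Ampère equation [Delanoë, 1991], and the convergence arguments of Korpelevich [1976] and Opial [1967].
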